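# A Short Proof of $L^4$-Convergence for the Modified Particle Filter

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hu, Schön, and Ljung studied a particle filter that redraws its particles whenever their average likelihood is below a threshold. Their main theorem bounds the fourth moment of the error by $O(N^{-2})$ for $N$ particles. It assumes a fixed time and fixed observations, bounded likelihoods, thresholds below the true predictive likelihoods, and a possibly unbounded test function whose fourth power times the likelihood is bounded. We prove this bound from one elementary lemma and one induction over bounded functions, without studying the law of the redrawn particles. The same argument shows that, with probability one, no redrawing occurs up to the given time for all sufficiently large $N$. This is the sense in which we prove the theorem's claim that no infinite loop occurs. An example shows that the claim is false if "sufficiently large" refers to a deterministic number of particles.**

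***Index Terms*—Moment bounds, nonlinear filtering, particle filter, unbounded test functions.**

## I. INTRODUCTION

Consider a hidden state $x_t\in\mathbb R^{n_x}$ and measurements $y_t\in\mathbb R^{n_y}$ related by

$$x_{t+1}=f_t(x_t,v_t),\qquad y_t=h_t(x_t,e_t),\tag{1}$$

where $v_t$ and $e_t$ are independent noises. A particle filter [1] approximates $E(\phi(x_t)\mid y_{1:t})$ by an average of $\phi$ over $N$ simulated states. Since the state estimate itself corresponds to coordinate functions, error bounds are needed for unbounded $\phi$.

For bounded $\phi$, such bounds follow from a classical induction over time; see [2]–[4]. Hu, Schön, and Ljung [5, Theorem 6.1] treated a class of unbounded functions, for a filter that redraws its particles until their average likelihood reaches a threshold. Their result was extended to $L^p$ in [6] and to other importance distributions in [7], [8], and their approach is still in use [9]. We know of no simpler published proof than that of [5]. It uses five lemmas and two coupled induction hypotheses, one for the error and one for the empirical fourth moment of $\phi$. It also compares the laws of the particles before and after the threshold test.

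Two observations remove most of this work.

1) *The test gives a deterministic moment bound.* Every set of particles that passes the test has a weighted fourth moment of $\phi$ below a fixed constant. No moment has to be propagated in time, and the induction hypothesis need only concern bounded functions.

2) *Only the first draw has to be analyzed.* If it is accepted, the error is controlled by an average of bounded, conditionally independent variables. It is rejected with probability $O(N^{-2})$, and on that event the deterministic bound suffices, whichever draw is finally accepted.

The second observation also avoids a gap. The derivation of (57) in [5] applies an inequality for conditionally independent variables to the accepted particles, although the test generally makes them dependent.

The remaining ingredients are known. The induction and the fourth-moment expansion are standard [2], [3], as is the use of the zero measure for a particle system that has died [4]. Centering a ratio estimator and treating a small denominator separately are familiar devices in importance sampling. The constant in the first observation already occurs in [5], as a factor in one term of its estimate (64). The contribution here is to use that constant in place of both the moment induction and the comparison of laws.

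Sections II and III give the model and the algorithm. Section IV states the theorem, with two examples that settle how it can be read. Section V contains the proof, and Section VI concludes.

## II. PROBLEM FORMULATION

The time $t\ge1$ and the observations $y_{1:t}$ are fixed. All error bounds refer to the randomness of the algorithm, and all functions are Borel measurable.

### A. Dynamic Systems

The state is a Markov chain with initial law $\pi_0$ and transition densities $K_s(x_s|x_{s-1})$ with respect to Lebesgue measure. The observations are conditionally independent given the states, and $\rho_s(x)$ is the density of $y_s$ given $x_s=x$. For a measure $\nu$, a function $f$, and a random variable $\xi$, write

$$(\nu,f)=\int f\,d\nu,\qquad K_sf(x)=\int f(z)K_s(z|x)\,dz,$$

$$\|f\|=\sup_x|f(x)|,\qquad \|\xi\|_4=(E\xi^4)^{1/4}.$$

Note that $\|K_sf\|\le\|f\|$.

### B. Conceptual Solution

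Starting from $\pi_{0|0}=\pi_0$, the prediction and filtering distributions satisfy

$$(\pi_{s|s-1},f)=(\pi_{s-1|s-1},K_sf),\qquad (\pi_{s|s},f)=\frac{(\pi_{s|s-1},\rho_sf)}{Z_s},\tag{2}$$

where $Z_s=(\pi_{s|s-1},\rho_s)$. The quantity to be approximated is $(\pi_{t|t},\phi)$.

## III. MODIFIED PARTICLE FILTER

Let $(\alpha^i_j)$ be any nonnegative $N\times N$ matrix whose rows and columns sum to one, and let $\gamma_1,\dots,\gamma_t>0$ be thresholds. The following is Algorithm 3 of [5].

---

**Algorithm 1: Modified particle filter**

1) Draw $x_0^1,\dots,x_0^N$ independently from $\pi_0$, and set $s=1$.

2) Draw a *batch* of $N$ independent particles, the $i$th from $\sum_j\alpha^i_jK_s(\cdot\,|x^j_{s-1})$.

3) If the average of $\rho_s$ over the batch is less than $\gamma_s$, reject the batch and go back to step 2.

4) Call the accepted particles $\tilde x_s^i$, and form
$$\tilde\pi^N_{s|s}=\frac{\sum_i\rho_s(\tilde x^i_s)\,\delta_{\tilde x^i_s}}{\sum_i\rho_s(\tilde x^i_s)}.$$

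5) Draw $x_s^1,\dots,x_s^N$ independently from $\tilde\pi^N_{s|s}$. Increase $s$ by one and go to step 2.

---

The output at time $s\ge0$ is $\pi^N_{s|s}=N^{-1}\sum_i\delta_{x^i_s}$. If the loop in steps 2–3 never ends, we define $\tilde\pi^N_{s|s}$ and $\pi^N_{s|s}$ to be the zero measure from that time on. Remark 4.1 shows that the convergence rate does not rest on this convention.

## IV. MAIN RESULT

We use three conditions.

**H0:** $0<\gamma_s<Z_s$ for $s=1,\dots,t$.

**H1:** $\|\rho_s\|<\infty$ for $s=1,\dots,t$.

**H2:** $\|\rho_t\phi^4\|<\infty$.

Each follows from the condition of the same name in [5]. There, H1 is displayed as finiteness of the densities, but is introduced and used as boundedness. That paper also assumes that $K_s$ is bounded and that H2 holds at all earlier times. Neither assumption is needed here.

**Theorem 4.1:** *Assume H0 and H1. There is a constant $C$, depending only on $t$ and the numbers $\gamma_s,Z_s,\|\rho_s\|$ for $s\le t$, such that Algorithm 1 has the following properties.*

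*i) For every $N$, the probability that any batch is rejected at times $1,\dots,t$ is at most $C/N^2$. With probability one, for all sufficiently large $N$, there is no rejection and hence no infinite loop up to time $t$, however the runs for different $N$ are coupled. If the densities $K_s$ are everywhere positive, these loops end almost surely for every $N$.*

*ii) For every $N$ and every $\phi$ satisfying H2,*

$$E\left|(\pi^N_{t|t},\phi)-(\pi_{t|t},\phi)\right|^4\le C\,\frac{\|\rho_t\phi^4\|}{N^2}.\tag{3}$$

The bound in [5, Theorem 6.1] is $C_{t|t}\|\phi\|^4_{t,4}/N^2$, where

$$\|\phi\|_{t,4}=\max\{1,\ (\pi_{s|s},\phi^4)^{1/4},\ s=0,\dots,t\}.$$

Its constant $C_{t|t}$ is independent of $N$ but depends on $\phi$; see (62)–(64) there. Since $\|\phi\|_{t,4}\ge1$, that bound follows from (3) with $C_{t|t}=C\|\rho_t\phi^4\|$.

The right side of (3) is summable in $N$, so the fourth powers of the errors have an almost surely finite sum. This gives the following consequence.

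**Corollary 4.1:** *Under H0–H2, $(\pi^N_{t|t},\phi)\to(\pi_{t|t},\phi)$ almost surely as $N\to\infty$.*

*Remark 4.1:* By i), reporting a fixed value $u$ instead of zero after an infinite loop changes the $L^4$ error by at most $|u|C^{1/4}/\sqrt N$. Conditioning on termination instead multiplies the bound (3) by at most $2$ once $N^2\ge2C$.

The next two examples show that two stronger readings of the theorem in [5] are false. Both satisfy all the assumptions of that paper, with $t=1$ and any $\gamma_1\in(0,Z_1)$. Neither is used in the proof.

*Example 4.1 (An infinite loop can have positive probability for every $N$):* Let $x_0$ be standard normal, $x_1=x_0+v$, and $y_1=x_1+e$, with $v$ and $e$ uniform on $[-1,1]$. Suppose that $y_1=0$. For every $N$, all initial particles exceed $2$ with positive probability. On that event all predicted particles exceed $1$ and have likelihood zero, so every batch is rejected.

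*Example 4.2 ($C_{t|t}$ must be allowed to depend on $\phi$):* For $k\ge1$, let $J_k=[k,k+1)$ and let $\pi_0$ have density $2^{-k}$ on $-J_k$. From $-J_k$, the state moves to a uniform point of $J_k$ with probability $2^{-k^2}$. In all other cases it moves to a uniform point of $[0,1)$. Let $y_1=2I_{\{x_1<1\}}+e$, with $e$ uniform on $[-1/2,1/2]$ and $I$ denoting an indicator. Suppose that $y_1=0$. Then $\rho_1=I_{[1,\infty)}$ and

$$p_k:=\pi_{1|1}(J_k)=2^{-k-k^2}/Z_1.$$

The function $\phi_k=p_k^{-1/4}I_{J_k}$ has $\|\phi_k\|_{1,4}=1$. With probability $2^{-kN}$, all initial particles lie in $-J_k$. A batch is then accepted almost surely, and all resampled particles lie in $J_k$. The fourth moment of the error is therefore at least $2^{-kN}(1-p_k)^4/p_k$. For each fixed $N$, this tends to infinity with $k$.

## V. PROOF

### A. Auxiliary Lemma

**Lemma 5.1:** *Let $\xi_1,\dots,\xi_N$ be conditionally independent given a $\sigma$-algebra $\mathcal G$, with $E(\xi_i^4|\mathcal G)\le b^4$ for a constant $b\ge0$. Then*

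$$\Big\|\frac1N\sum_{i=1}^N\big(\xi_i-E(\xi_i|\mathcal G)\big)\Big\|_4\le\frac{2b}{\sqrt N}.$$

*Proof:* Put $\zeta_i=\xi_i-E(\xi_i|\mathcal G)$. The inequalities of Jensen and Minkowski give $E(\zeta_i^2|\mathcal G)\le b^2$ and $E(\zeta_i^4|\mathcal G)\le16b^4$. In the expansion of $(\sum_i\zeta_i)^4$, any term in which some index occurs exactly once has conditional mean zero. Hence

$$E\Big(\sum_i\zeta_i\Big)^4\le16Nb^4+3N(N-1)b^4\le16N^2b^4.\qquad\blacksquare$$

### B. Proof of Theorem 4.1

We show by induction on $s=0,\dots,t$ that there are constants $c_s$ such that, for all $N$ and all *bounded* $f$,

$$\big\|(\pi^N_{s|s},f)-(\pi_{s|s},f)\big\|_4\le\frac{c_s\|f\|}{\sqrt N}.\tag{4}$$

Both parts of the theorem will come out of the induction step.

*Initialization:* Lemma 5.1 gives (4) for $s=0$, with $c_0=2$. Now let $1\le s\le t$, assume (4) at time $s-1$, and drop the index $s$ from $K_s,\rho_s,\gamma_s,Z_s$.

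*Prediction:* Let $\bar\pi^N$ be the empirical distribution of the **first** batch drawn at time $s$, whether or not it is accepted. If time $s$ is never reached, let $\bar\pi^N=0$. Define

$$\Delta(f)=(\bar\pi^N,f)-(\pi_{s|s-1},f),\qquad R_s=\{(\bar\pi^N,\rho)<\gamma\}.$$

Thus $R_s$ is the event that the first batch is rejected or is never drawn.

Given the run through time $s-1$, the particles of this batch are independent. Since $\sum_i\alpha^i_j=1$, the conditional mean of $(\bar\pi^N,f)$ is $(\pi^N_{s-1|s-1},Kf)$. Both quantities are zero if time $s$ is not reached. By (2),

$$\Delta(f)=\big[(\bar\pi^N,f)-(\pi^N_{s-1|s-1},Kf)\big]+\big[(\pi^N_{s-1|s-1},Kf)-(\pi_{s-1|s-1},Kf)\big].$$

For bounded $f$, apply Lemma 5.1 to the first bracket and (4) to the second. With $d=2+c_{s-1}$, this gives

$$\|\Delta(f)\|_4\le\frac{d\|f\|}{\sqrt N}.\tag{5}$$

On $R_s$ we have $|\Delta(\rho)|>Z-\gamma>0$. Therefore

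$$P(R_s)^{1/4}\le\frac{d\|\rho\|}{(Z-\gamma)\sqrt N}.\tag{6}$$

*Update:* Let $\phi$ be any function for which $b=(\|\rho\phi^4\|/\gamma)^{1/4}$ is finite. Then

$$(\pi_{s|s},\phi^4)\le b^4\qquad\text{and, in every run,}\qquad(\tilde\pi^N_{s|s},\phi^4)\le b^4.\tag{7}$$

Indeed, each left side is either zero or an average of $\rho\phi^4$ divided by an average of $\rho$. The denominator is at least $\gamma$, by H0 in the first case and by the test in the second.

Put $m=(\pi_{s|s},\phi)$ and $g=\rho\,(\phi-m)$. By (7) and Jensen's inequality, $|m|\le b$ and $|(\tilde\pi^N_{s|s},\phi)|\le b$. Since $\gamma<Z\le\|\rho\|$, we also have $(\rho\phi)^4\le\|\rho\|^3\gamma b^4\le\|\rho\|^4b^4$. Hence $g$ is bounded, with $\|g\|\le2b\|\rho\|$, and $(\pi_{s|s-1},g)=0$ by (2).

Outside $R_s$, the accepted batch is the first one, so

$$(\tilde\pi^N_{s|s},\phi)-m=\frac{(\bar\pi^N,g)}{(\bar\pi^N,\rho)}=\frac{\Delta(g)}{(\bar\pi^N,\rho)},$$

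and the denominator is at least $\gamma$. On $R_s$, the left side is at most $2b$ in absolute value. In every run, therefore,

$$\big|(\tilde\pi^N_{s|s},\phi)-m\big|\le\frac{|\Delta(g)|}{\gamma}+2b\,I_{R_s}.\tag{8}$$

*Resampling:* Condition on everything that precedes step 5 at time $s$. If a batch was accepted, the variables $\phi(x^i_s)$ are independent with mean $(\tilde\pi^N_{s|s},\phi)$, and their fourth moments are at most $b^4$ by (7). Otherwise $\pi^N_{s|s}=\tilde\pi^N_{s|s}=0$. Lemma 5.1 thus gives

$$\big\|(\pi^N_{s|s},\phi)-(\tilde\pi^N_{s|s},\phi)\big\|_4\le\frac{2b}{\sqrt N}.$$

Adding the $L^4$ norm of (8), estimated by (5) and (6), we obtain

$$\big\|(\pi^N_{s|s},\phi)-m\big\|_4\le\frac{a_sb}{\sqrt N},\qquad a_s=2+2d\|\rho\|\Big(\frac1\gamma+\frac1{Z-\gamma}\Big).\tag{9}$$

If $\phi$ is bounded, then $b\le(\|\rho\|/\gamma)^{1/4}\|\phi\|$. So (4) holds with $c_s=a_s(\|\rho\|/\gamma)^{1/4}$, and the induction is complete. The fourth power of (9) at $s=t$ is part ii), for any $C\ge a_t^4/\gamma_t$.

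*Termination:* A rejection by time $t$ implies that one of $R_1,\dots,R_t$ occurs. By (6), this has probability at most $C/N^2$, after enlarging $C$ if necessary. By the first Borel–Cantelli lemma, which requires no independence, it almost surely happens for only finitely many $N$.

Finally, suppose that the densities $K_s$ are positive. Since $Z_s>\gamma_s$, the set $\{\rho_s\ge\gamma_s\}$ has positive $\pi_{s|s-1}$-measure, and hence positive Lebesgue measure. Given the particles at time $s-1$, successive batches are independent, and each lies entirely in this set with the same positive probability. One of them is therefore accepted almost surely. This proves part i). $\blacksquare$

## VI. CONCLUSION

Under H0–H2, the fourth-moment bound for the modified particle filter follows from the deterministic inequalities (7) and (8), together with the usual sampling estimate. The proof covers every doubly stochastic matrix $(\alpha^i_j)$ and every $N$, and the resulting bound depends on $\phi$ only through $\|\rho_t\phi^4\|$. An infinite loop by time $t$ has probability $O(N^{-2})$. This probability is zero for positive transition densities, but in general it can be positive for every $N$.

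## REFERENCES

[1] N. J. Gordon, D. J. Salmond, and A. F. M. Smith, "Novel approach to nonlinear/non-Gaussian Bayesian state estimation," *IEE Proc. F*, vol. 140, pp. 107–113, 1993.

[2] D. Crisan and A. Doucet, "A survey of convergence results on particle filtering methods for practitioners," *IEEE Trans. Signal Process.*, vol. 50, no. 3, pp. 736–746, 2002.

[3] P. Del Moral and L. Miclo, "Branching and interacting particle systems approximations of Feynman–Kac formulae with applications to non-linear filtering," in *Lecture Notes in Mathematics*, vol. 1729. Berlin: Springer, 2000, pp. 1–145.

[4] P. Del Moral, *Feynman–Kac Formulae: Genealogical and Interacting Particle Systems with Applications*. New York: Springer, 2004.

[5] X.-L. Hu, T. B. Schön, and L. Ljung, "A basic convergence result for particle filtering," *IEEE Trans. Signal Process.*, vol. 56, no. 4, pp. 1337–1348, 2008.

[6] X.-L. Hu, T. B. Schön, and L. Ljung, "A general convergence result for particle filtering," *IEEE Trans. Signal Process.*, vol. 59, no. 7, pp. 3424–3429, 2011.

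[7] I. S. Mbalawata and S. Särkkä, "On the $L^4$ convergence of particle filters with general importance distributions," in *Proc. IEEE ICASSP*, 2014.

[8] I. S. Mbalawata and S. Särkkä, "Weight moment conditions for $L^4$ convergence of particle filters for unbounded test functions," in *Proc. EUSIPCO*, 2014.

[9] H. Singh, "Inverse stochastic filtering for inverse cognition in counter-adversarial systems," arXiv:2609.05915, 2026, Sec. 7.1.2.
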